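# The Age of Information Region of a Preemptive M/G/1 Server Shared by Many Small Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—Independent Poisson sources with arbitrary service-time distributions share one server. The scheduler does not know the service times in advance, but it may buffer, interleave, resume, and discard updates. We determine the achievable vectors of average age of information, up to a factor that tends to one as the largest per-source share of the server tends to zero. Each source is described by a function $\Psi_c$ obtained from a scalar differential equation, and the average ages of every causal policy satisfy $\sum_c\Psi_c(\bar\Delta_c)\le1$. Conversely, if a vector satisfies this inequality and no term exceeds $\eta\le 1$, an explicit policy achieves it within the factor $(1+5\sqrt{\eta\ln(e/\eta)})^3$ for all sources simultaneously. No moment or hazard-rate condition is needed. The policy applies processor sharing to at most one update per source. It drops an update when its elapsed service time reaches a budget that grows with an age counter of its source. For sources from a fixed finite set of types whose service-time distribution functions are $O(x)$ at the origin, a bufferless policy matches every causal policy up to a factor $1+\epsilon$ and an additive constant that does not depend on the number of sources.

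**Index Terms**—Age of information, achievable region, Gittins index, preemption, processor sharing.

## I. Introduction

A monitor that tracks many processes through one link or processor needs recent information about each of them. The age of information (AoI) of a source is the time since its freshest delivered update was generated [1]. When service times are random, one slow update can increase the AoI of every source. The server must therefore decide how much work an update deserves before it is abandoned.

### A. Background and Related Work

For a single source, Akar et al. [2] analyze preemption based on the elapsed service time. Li, İnce, and Uysal [3] derive optimality equations over all causal policies for a bufferless server. Their numerical solutions depend on both the elapsed service time and the AoI.

Our starting point is the work of Moltafet, Akar, Ulukus, Codreanu, and Yates [4]. They compute the average AoI of a multi-source bufferless system in which each source preempts its own updates with a probability that depends on the elapsed service time. They tune threshold rules numerically, relate the gains to the shape of the hazard rate, and advocate tuning the sources jointly. Their results evaluate a policy class and do not identify the best achievable AoI.

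The closest multi-source guarantees are constant factors. Kadota and Modiano [5] obtain a factor of 4 in a slotted model. Saurav [6] gives an outer bound on the AoI region of the non-preemptive M/G/1 system and a policy within a factor of 3 of it. Saurav and Vaze [7] allow renewal arrivals and an offline benchmark, but their comparison with preemptive policies requires exponential service.

Asymptotic optimality is known for Whittle's index policy in slotted models with a fixed set of source classes [8]. For preemptive scheduling with general service times under a related age metric, Banerjee and Ulukus [9] propose index-like policies without establishing indexability. We know of no earlier asymptotically exact result for multiple Poisson sources with general service times and preemption.

### B. Motivation and Contributions

The work in [4] raises two questions: how the elapsed service time should govern preemption, and how the rules of different sources interact. We answer both, against all causal policies, when no source takes a large share of the server. Our contributions are as follows.

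- We prove an outer bound $\sum_c\Psi_c(\bar\Delta_c)\le1$ for Poisson arrivals and arbitrary service-time distributions. It allows unlimited buffers, resumption, and preemption across sources.
- We show that an age-budgeted policy with processor sharing attains this bound within a factor $1+O(\sqrt{\eta\ln(e/\eta)})$, where $\eta$ is the largest share. The constant is absolute, so the sources may operate on arbitrarily different time scales. For a weighted sum of ages, one common price determines the optimal point of the bound.
- We remove buffering and sharing for a fixed finite set of source types whose distribution functions are $O(x)$ at the origin. For many identical sources of such a type, we find the optimal AoI to first order. Every policy in the class of [4] is then asymptotically worse by a factor of at least two.

Several ingredients are classical. Pricing the server is Whittle's relaxation [10]. Single-source problems with a fixed price per transmission are solved in [11], [12]. Our budgets are stopping points of the Gittins index [13], and the least work per delivery is the restart quantity of Luby, Sinclair, and Zuckerman [14]. Lemma 4 is a form of the insensitivity of processor sharing [15], [16], which we prove in the version needed here.

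Two steps connect these tools. First, concavity of a single-source value function shows that saving a partly served update for later cannot improve the relaxed problem. Second, measuring time on a source's own clock controls the second moment of its delay, whatever the time scales of the other sources.

### C. Organization

Section II presents the model and the main results. Section III derives the AoI region. Section IV treats the bufferless system, Section V discusses the hazard rate, and Section VI concludes. Two proofs are given in the appendices.

## II. System Model and Main Results

Source $c\in\{1,\dots,C\}$ generates updates as a Poisson process of rate $\lambda_c\in(0,\infty)$. Each update has a service time $S_c\in(0,\infty)$ with distribution function $F_c$. The mean of $S_c$ may be infinite. All arrival processes and service times are independent. The service time belongs to the update and is not redrawn after an interruption.

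### A. Packet Management Policies

A *causal policy* divides at most one unit of service rate among the incomplete updates. Its decisions are measurable functions of past arrivals, past completions, and an independent random seed. The elapsed service time of an update is the total service it has received. The update is delivered when this reaches its service time. The policies of [4] belong to this class.

An *age-budgeted (AB) policy* is specified by a stretch $s>1$ and nondecreasing budget functions $\tau_c:[0,\infty)\to[0,\infty]$.

1. Source $c$ keeps a counter $a_c$. It grows at rate $1/s$ while the source has no update at the server, and is frozen otherwise.
2. An arrival is discarded if its source already has an update at the server. Otherwise, it is admitted with probability $1/s$ and receives the budget $\tau_c(a_c)$.
3. The admitted updates share the server equally.
4. An update that completes within its budget is delivered and resets $a_c$ to zero. Otherwise, it is dropped when its elapsed service time reaches the budget.

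A *gated threshold (GT) policy* is specified by constants $h_c$ and $\tau_c$, and needs neither a buffer nor sharing. All counters grow at unit rate while the server is idle and are frozen while it is busy. An arrival from source $c$ enters service if the server is idle and $a_c\ge h_c$. It is then treated as in item 4, with budget $\tau_c$. All other arrivals are discarded.

### B. AoI and Server Shares

Let $\Delta_c(t)$ be the AoI of source $c$, with $\Delta_c(0)=0$. Let $W_c(t)$ be the service given to its updates during $[0,t]$. Its average AoI and its share of the server are

$$
\bar\Delta_c=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E[\Delta_c(u)]\,du,\qquad
\rho_c=\liminf_{t\to\infty}\frac{\mathbb E[W_c(t)]}{t}.
$$

Thus $\sum_c\rho_c\le1$.

We run the AB and GT policies in the steady states constructed below. This is causal, because the seed can supply the initial counters and dummy updates with the appropriate residual work. The AoI at time $t$ is then the minimum of $t$ and the stationary AoI.

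### C. The Age–Work Function

Consider one source and omit its index. Suppose that service consumes work but takes no time. A *search* gives each arrival a budget in $[0,\infty]$, as a measurable function of the arrival times so far. It ends at the first update whose service time is within its budget. Let $T$ be the duration of the search and $B$ its total work.

For a price $\theta>0$ and an age $D>0$, define

$$
\beta(\theta)=\inf\frac{\mathbb E[T^2]/2+\theta\,\mathbb E[B]}{\mathbb E[T]},\qquad
\Psi(D)=\sup_{\theta>0}\frac{\beta(\theta)-D}{\theta}. \tag{1}
$$

The infimum is over searches with $\mathbb E[T^2]+\mathbb E[B]<\infty$. We call $\Psi$ the *age–work function* of the source.

To compute it, let $m(\tau)=\mathbb E[\min(S,\tau)]$, and for $v\ge0$ let

$$
\gamma(v)=\max_{\tau\in[0,\infty]}\{vF(\tau)-m(\tau)\}. \tag{2}
$$

The objective is upper semicontinuous on the compact set $[0,\infty]$, so it has a smallest maximizer $b(v)$. Lemma 1 shows that $\beta(\theta)$ is the only constant $\beta$ for which

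$$
V'(a)=\beta-a+\lambda\theta\,\gamma\big(V(a)/\theta\big),\qquad V(0)=0, \tag{3}
$$

has a nonnegative solution of at most linear growth on $[0,\infty)$.

The *budget function at price $\theta$* is

$$
\tau(a)=b\big(V(a)/\theta\big). \tag{4}
$$

For the search that gives the budget $\tau(a)$ to an arrival at time $a$, write

$$
d(\theta)=\frac{\mathbb E[T^2]}{2\,\mathbb E[T]},\qquad r(\theta)=\frac{\mathbb E[B]}{\mathbb E[T]}.
$$

### D. Summary of the Main Results

**Theorem 1 (Outer bound).** *Under every causal policy with finite average ages, $\rho_c\ge\Psi_c(\bar\Delta_c)$ for each source. Consequently,*

$$
\sum_{c=1}^C\Psi_c(\bar\Delta_c)\le1 .
$$

**Theorem 2 (Achievability).** *Let $D_1,\dots,D_C\in(0,\infty)$ satisfy $\sum_c\Psi_c(D_c)\le1$. Set*

$$
\eta=\max_c\Psi_c(D_c),\qquad \delta=\sqrt{\eta\ln(e/\eta)}.
$$

*There are prices $\theta_c$ such that the AB policy with budgets (4) and stretch $s=1+5\delta$ satisfies*

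$$
\bar\Delta_c\le(1+5\delta)^3D_c\qquad\text{for every }c .
$$

**Remark 1.** The quantity $\delta$ increases with $\eta$ on $(0,1]$. Hence, if a causal policy with finite ages gives no source a share above $\eta$, one AB policy matches all of its ages within the factor $(1+5\delta)^3$. This factor is always at most 216 and tends to one as $\eta\to0$, uniformly in the arrival rates and distributions. We have not optimized the constants. For large $\eta$, they are worse than those of [6], [7] in the settings treated there.

**Corollary 1 (One common price).** *Fix weights $\omega_c>0$, and let $J^\star$ be the infimum of $\sum_c\omega_c\bar\Delta_c$ over all causal policies. If $\sum_c\lambda_c\mathbb E[S_c]>1$, there is a $p>0$ with*

$$
\sum_c r_c(p/\omega_c)=1. \tag{5}
$$

*In that case, set $D_c=d_c(p/\omega_c)$. Otherwise, set $D_c=1/\lambda_c$. Then Theorem 2 applies to this vector, and*

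$$
\sum_c\omega_cD_c\le J^\star\le(1+5\delta)^3\sum_c\omega_cD_c .
$$

For example, $\eta\le1/n$ if each triple $(\lambda_c,F_c,\omega_c)$ occurs at least $n$ times.

For the bufferless result, define the least work per delivery

$$
\chi_c=\inf\{m_c(\tau)/F_c(\tau):\ \tau<\infty,\ F_c(\tau)>0\}.
$$

It is positive exactly when $F_c(x)=O(x)$ as $x\downarrow0$.

**Theorem 3 (Bufferless system).** *Fix $\epsilon>0$ and a finite set of types $(\lambda,F)$, each with $\chi>0$. There is a constant $K$, depending only on $\epsilon$ and this set, such that the following hold for any number of sources of these types.*

1. *Every causal policy with finite average ages satisfies $\sum_c\chi_c/(2\bar\Delta_c)\le1$.*
2. *If $D_c\in(0,\infty)$ and $\sum_c\chi_c/(2D_c)\le1$, some GT policy has $\bar\Delta_c\le(1+\epsilon)D_c+K$ for every $c$.*

## III. Derivation of the AoI Region

We first solve the single-source problem and use its value function to bound every causal policy. We then bound the delay caused by sharing the server, and finally select the prices.

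### A. Step 1: A Single Source with Priced Service

We begin with properties of (2). The function $\gamma$ is convex, nondecreasing, and 1-Lipschitz, with $\gamma(0)=0$. It satisfies $\gamma(v)/v\to1$ as $v\to\infty$. The number $F(b(v))$ is a subgradient of $\gamma$ at $v$, so it is nondecreasing and tends to one. Because $b(v)$ is the smallest maximizer, $b$ is also nondecreasing.

Comparing $b(v)$ with any $x\le b(v)$ in (2) gives

$$
m(b(v))-m(x)\le v\,(1-F(x)).
$$

Setting $x=0$, and separately integrating over $x\in[0,b(v))$, yields

$$
m(b(v))\le v,\qquad \tfrac12\mathbb E\big[\min(S,b(v))^2\big]\le v\,m(b(v)). \tag{6}
$$

**Lemma 1.** *For $\beta=\beta(\theta)$, equation (3) has a concave solution with $1/\lambda\le V'\le\beta$. No other constant $\beta$ admits a nonnegative solution of at most linear growth. Both $\beta$ and $V(a)$ are continuous in $\theta$.*

**Proof:** See Appendix A. ∎

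From now on, $T$ and $B$ refer to the search that uses (4). Its success rate, work rate, and survival function are

$$
k(a)=\lambda F(\tau(a)),\qquad w(a)=\lambda m(\tau(a)),\qquad H(a)=\Pr(T>a)=e^{-\int_0^ak}.
$$

Since $k(a)\uparrow\lambda$, the function $H$ decays exponentially. By (6), $w(a)\le\lambda\beta a/\theta$. Hence $\mathbb E[T^2]$ and $\mathbb E[B]=\int_0^\infty Hw$ are finite.

**Lemma 2.** *The search that uses (4) satisfies*

$$
\mathbb E[T]=\beta=d+\theta r\le2d,\qquad \Psi(d)=r,\qquad \int_a^\infty H\le\beta H(a). \tag{7}
$$

*The function $r(\theta)$ is continuous and nonincreasing. As $\theta\to\infty$, we have $\beta\to\infty$ and $\beta/\theta\to0$. As $\theta\to0$, we have $\beta\to1/\lambda$ and $\liminf r\ge\lambda\mathbb E[S]$.*

**Proof:** *Identities.* Equation (3) reads $V'=\beta-a+kV-\theta w$. Multiplying by $H$ and integrating gives

$$
H(a)V(a)=\int_a^\infty H(u)\,\big(u-\beta+\theta w(u)\big)\,du. \tag{8}
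$$

At $a=0$, this says $\beta=d+\theta r$.

The derivative $V'$ is locally Lipschitz, $V$ is strictly increasing, and $\gamma$ is differentiable outside a countable set. Differentiating (3) therefore gives $V''=-1+kV'$ almost everywhere. Thus $(HV')'=-H$, and $\int_a^\infty H=H(a)V'(a)$. Since $V'\le\beta=V'(0)$, we obtain the last inequality in (7) and $\mathbb E[T]=\beta$. Jensen's inequality gives $\beta\le2d$.

By (1), $\beta(\theta')\le d(\theta)+\theta'r(\theta)$ for all $\theta'$, with equality at $\theta'=\theta$. Hence $\Psi(d)=r$. It also follows that $r(\theta)$ is a supergradient of the concave function $\beta$, so $r$ is nonincreasing.

*Continuity.* The monotone functions $F\circ b$ and $m\circ b$ have countably many discontinuities. By Lemma 1, as $\theta\to\theta_0$, the values $k(a)$ and $w(a)$ converge to their values at $\theta_0$ for all but countably many $a$. The bounds $a/\lambda\le V(a)\le\beta a$ make the exponential decay of $H$ and the linear bound on $w$ locally uniform in $\theta$. Dominated convergence shows that $r$ is continuous.

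*Large prices.* Consider the search that rejects all arrivals until time $\sqrt\theta$ and then uses a fixed finite budget $\tau$ with $F(\tau)>0$. It shows that $\beta=O(\sqrt\theta)$.

Suppose that $\beta\le M$ for all $\theta$. Then $\Pr(T\le2M)\ge1/2$ and $\mathbb E[B]\le M^2/\theta$. On the event $\{T\le2M\}$, however, $B$ is at least the smallest service time among the arrivals in $[0,2M]$. That minimum is almost surely positive and does not depend on $\theta$. Hence $\mathbb E[B]$ is bounded away from zero, a contradiction. Since $\beta$ is nondecreasing, $\beta\to\infty$.

*Small prices.* For a constant finite budget $\tau$ with $F(\tau)>0$,

$$
\frac1\lambda\le\beta\le\frac1{\lambda F(\tau)}+\theta\lambda m(\tau).
$$

Thus $\beta\to1/\lambda$. Moreover, $H(a)\ge e^{-\lambda a}$, and $w(a)\to\lambda\mathbb E[S]$ for every $a>0$. Fatou's lemma applied to $r=\beta^{-1}\int Hw$ completes the proof. ∎

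The next lemma explains why no moment assumption on $S$ is needed.

**Lemma 3.** *Let $0<\eta\le1$ and $\delta^2=\eta\ln(e/\eta)$. If $r\le\eta$ and $\beta/\theta\le2\delta$, then*

$$
\mathbb E[B]\le\beta\delta^2,\qquad \mathbb E[TB]\le5\beta^2\delta^2,\qquad \mathbb E[B^2]\le40\beta^2\delta^3 .
$$

**Proof:** We have $\eta\le\delta^2\le1$, so the first bound follows from $\mathbb E[B]=r\beta$.

Put $y=\beta/\theta\le2$. By (7), (8), and $V(a)\le\beta a$,

$$
\int_a^\infty Hw\le y\,(a+\beta)H(a). \tag{9}
$$

The last inequality in (7) also implies $\int_a^\infty H\le\beta e^{-a/\beta}$.

Let $I=\int_0^\infty aH(a)w(a)\,da=\int_0^\infty\big(\int_a^\infty Hw\big)da$, and let $\ell=\ln(1/\eta)$. Bound the inner integral by $r\beta$ for $a\le\ell\beta$, and by (9) for larger $a$. This gives

$$
I+r\beta^2\le\beta^2\big[(\ell+1)r+y(\ell+2)e^{-\ell}\big]\le\beta^2\eta(3\ell+5)\le5\beta^2\delta^2. \tag{10}
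$$

Write $B=\sum_iL_i$, where $L_i$ is the work spent on the $i$th arrival of the search. Condition on an arrival at time $a$ and on its outcome. The remaining duration then has mean at most $\beta$, by (7). The later work has mean at most $y(a+\beta)$, by (9). Therefore

$$
\mathbb E[TB]\le I+r\beta^2,\qquad \mathbb E\sum_{i<j}L_iL_j\le y\,(I+r\beta^2).
$$

By (6), $\frac12\mathbb E\sum_iL_i^2\le\int HwV/\theta\le yI$. Hence $\mathbb E[B^2]\le4y(I+r\beta^2)$. The remaining two bounds follow from (10) and $y\le2\delta$. ∎

### B. Step 2: A Bound for Every Causal Policy

**Proof of Theorem 1:** Fix a source, a price $\theta$, and a horizon $t$. Put $\Gamma(v)=\theta\gamma(v/\theta)$. Let $g_i$ be the generation time of update $i$ of this source, and let $A_i=\Delta(g_i-)$.

*Gain from a delivery.* Suppose that update $i$ is delivered at time $g_i+z$. Just before the delivery, the AoI is at most $A_i+z$. The delivery either leaves the AoI unchanged or reduces it to $z$. Since $V$ is increasing and concave with $V(0)=0$, the drop in $V(\Delta)$ is at most

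$$
V(A_i+z)-V(z)\le V(A_i).
$$

This holds however long the update was stored. Between deliveries, $V(\Delta)$ grows at rate $V'(\Delta)$. Hence

$$
V(\Delta(t))\ge\int_0^tV'(\Delta(u))\,du-\sum_{g_i\le t}V(A_i)\,\mathbf 1\{i\text{ is delivered by }t\}. \tag{11}
$$

*Work spent on an update.* Let $R_i$ be the service that update $i$ would receive by time $t$ if its service time $S_i$ were replaced by $t+1$, with all other randomness unchanged. Then $(g_i,A_i,R_i)$ is independent of $S_i$.

By causality, the actual and modified runs agree until update $i$ completes. The update is therefore delivered by time $t$ exactly when $S_i\le R_i$, and it receives the service $\min(S_i,R_i)$. By (2),

$$
\mathbb E\big[V(A_i)\mathbf 1\{S_i\le R_i\}-\theta\min(S_i,R_i)\,\big|\,g_i,A_i,R_i\big]\le\Gamma(V(A_i)).
$$

The process $\Delta(u-)$ is predictable and the arrivals are Poisson. Thus the sum in (11) has expectation at most

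$$
\theta\,\mathbb E[W(t)]+\lambda\,\mathbb E\int_0^t\Gamma(V(\Delta(u)))\,du .
$$

Substituting (3) into (11) cancels the terms containing $\Gamma$, and leaves

$$
\mathbb E\int_0^t\Delta(u)\,du+\theta\,\mathbb E[W(t)]\ge\beta t-\beta\,\mathbb E[\Delta(t)]. \tag{12}
$$

*Long-run limit.* On every path, $\int_0^t\Delta\ge\Delta(t)^2/2$. A finite average AoI therefore implies $\mathbb E[\Delta(t)]=O(\sqrt t)$. Divide (12) by $t$, and let $t\to\infty$ along a sequence on which $\mathbb E[W(t)]/t\to\rho$. This gives

$$
\bar\Delta+\theta\rho\ge\beta(\theta). \tag{13}
$$

Taking the supremum over $\theta$ yields $\rho\ge\Psi(\bar\Delta)$. Summing over the sources completes the proof. ∎

### C. Step 3: The Delay Caused by Sharing

Under the AB policy, each source follows a *script* of alternating waiting and working segments. A waiting segment is measured in real time, and a working segment is measured in service received. The script consists of i.i.d. cycles, each ending in a delivery. A cycle contains total waiting time $sT$ and total work $B$.

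The scripts of different sources are independent. Competition affects only the speed at which they are read. This speed is $1$ in a waiting segment and $1/N$ in a working segment, where $N$ is the number of working sources.

**Lemma 4.** *Let $\xi_1,\dots,\xi_M$ be independent, stationary, right-continuous $\{0,1\}$-valued processes on $\mathbb R$, possibly with stationary marks. Assume that they have finitely many jumps in bounded intervals, and let $P$ be their joint law. Let $\Phi,v_1,\dots,v_M$ be positive functions on $\{0,1\}^M$ such that $\Phi v_j$ does not depend on coordinate $j$. Define $u(t)$ by*

$$
\dot u_j=v_j\big(\xi_1(u_1),\dots,\xi_M(u_M)\big),\qquad u(0)=0.
$$

*Under the probability measure proportional to $\Phi(\xi(0))\,P$, the joint law of the shifted processes $\xi_j(u_j(t)+\cdot)$ is the same for all $t\in\mathbb R$.*

**Proof:** See Appendix B. ∎

**Lemma 5.** *Suppose that the sources use budgets (4) with $\sum_jr_j\le1$. Let $\nu=\sqrt2/(s-1)$. Then, with $T$, $B$, and $\beta$ referring to source $c$,*

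$$
\bar\Delta_c\le\frac s\beta\Big(\nu\,\mathbb E[B]\,\mathbb E[T+\nu B]+\tfrac12\mathbb E\big[(T+\nu B)^2\big]\Big). \tag{14}
$$

**Proof:** *Steady state.* Let $P$ be the product law of the stationary scripts, with state $1$ meaning working. The product of $N!$ and the reading speed of source $j$ is the factorial of the number of other working sources. It does not depend on the state of $j$. By Lemma 4, the law $\hat P\propto N!\,P$ is a steady state. The weight $N!$ depends only on the present states, so the scripts still evolve as the policy prescribes.

*The clock of source $c$.* Let $n$ be the number of working sources other than $c$, and let $Q\propto n!\,P$. Under $Q$, the script of $c$ is stationary and independent of the other scripts.

Use the position $u$ in the script of $c$ as the time variable. The real time per unit of $u$ is

$$
\sigma(u)=\begin{cases}1,&c\text{ waits at }u,\\ n(u)+1,&c\text{ works at }u.\end{cases}
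$$

In particular, $d\hat P/dQ=\sigma(0)/\mathbb E_Q[\sigma(0)]$.

Consider a source $j\ne c$, and let $n_{-j}$ count the working sources other than $c$ and $j$. On the clock of $c$, the speed of $j$ is as follows.

| | $j$ waits | $j$ works | $n!$ times the speed |
|---|---|---|---|
| $c$ waits | $1$ | $1/n$ | $n_{-j}!$ |
| $c$ works | $n+1$ | $1$ | $(n_{-j}+1)!$ |

In both rows, the last entry does not depend on the state of $j$. By Lemma 4, both motions preserve the $Q$-law of the other scripts. Consequently, conditionally on the entire script of $c$, the variable $n(u)$ has the same law for every $u$.

*Mean-square slowdown.* Under $P$, the odds that source $j$ works are $r_j/s$. Hence $Q(n=i)\propto i!\,e_i$, where $e_i$ is the $i$th elementary symmetric polynomial in $(r_j/s)_{j\ne c}$. Since $(i+1)e_{i+1}\le e_1e_i$ and $e_1\le1/s$,

$$
Q(n=i+1)\le Q(n=i)/s .
$$

Thus $n$ is stochastically smaller than a geometric variable on $\{0,1,\dots\}$ with ratio $1/s$. It follows that

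$$
\mathbb E_Q[(n+1)^2]\le\frac{1+1/s}{(1-1/s)^2}\le(s\nu)^2 .
$$

Let $\bar\sigma(u)$ equal $1$ where $c$ waits and $s\nu$ where it works. By the Cauchy–Schwarz inequality,

$$
\mathbb E_Q[\sigma(0)\sigma(u)\mid\text{script of }c]\le\bar\sigma(0)\,\bar\sigma(u). \tag{15}
$$

*Average AoI.* Let $g<0$ be the script position at which the last delivered update of $c$ began its work. It is determined by the script of $c$. The stationary AoI is $\int_g^0\sigma(u)\,du$. By (15),

$$
\bar\Delta_c\le\frac{\mathbb E_Q\big[\sigma(0)\int_g^0\sigma\big]}{\mathbb E_Q[\sigma(0)]}
\le\frac{\mathbb E_P\big[\bar\sigma(0)\int_g^0\bar\sigma\big]}{P(c\text{ waits at }0)}. \tag{16}
$$

The last ratio involves only the script of $c$. Multiply its numerator and denominator by the mean cycle length of that script. The denominator becomes $s\beta$.

By the renewal-reward formula, the numerator becomes $\mathbb E[UZ+Z^2/2]$. Here $Z=s(T+\nu B)$ is the integral of $\bar\sigma$ over a cycle, and $U$ is its integral over the last working segment of the preceding cycle. The variables $U$ and $Z$ are independent, and $\mathbb E[U]\le s\nu\,\mathbb E[B]$. This proves (14). ∎

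### D. Step 4: Selection of the Prices

**Proof of Theorem 2:** Put $\psi_c=\Psi_c(D_c)$. It is positive because $\beta_c(\theta)\to\infty$. By Lemmas 1 and 2, the function

$$
\theta\mapsto\max\Big\{\frac{r_c(\theta)}{\psi_c},\ \frac{\beta_c(\theta)}{2\delta\theta}\Big\}
$$

is continuous and tends to infinity as $\theta\to0$. It tends to zero as $\theta\to\infty$, since $r_c\le\beta_c/\theta$. Choose $\theta_c$ at which it equals one. Then $r_c\le\psi_c$ and $\beta_c/\theta_c\le2\delta$, so Lemmas 3 and 5 apply.

Omit the index $c$. By (1) and (7),

$$
d+\theta r=\beta\le D+\theta\psi .
$$

If $r=\psi$, then $d\le D$. Otherwise $\beta/\theta=2\delta$, and $\psi\le\delta^2$ gives $\theta\psi\le\beta\delta/2$. In that case, $d\le\beta\le D/(1-\delta/2)$. In both cases,

$$
d\le(1+\delta)D. \tag{17}
$$

For $s=1+5\delta$, we have $\nu\le1/(3\delta)$. Expand (14) and apply Lemma 3, together with $\delta\le1$ and $\beta\le2d$:

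$$
\bar\Delta_c\le s\Big[d+\beta\Big(\frac\delta3+\frac{\delta^2}9+\frac{5\delta}3+\frac{20\delta}9\Big)\Big]\le(1+5\delta)(1+9\delta)\,d .
$$

The theorem follows from (17) and $(1+\delta)(1+9\delta)\le(1+5\delta)^2$. ∎

**Proof of Corollary 1:** Suppose first that $\sum_c\lambda_c\mathbb E[S_c]>1$. By Lemma 2, the left side of (5) is continuous, exceeds one for small $p$, and tends to zero as $p\to\infty$. Hence (5) has a solution. By (7), $\Psi_c(D_c)=r_c(p/\omega_c)$, so Theorem 2 gives the upper bound. For any causal policy with finite ages, (13) gives

$$
\sum_c\omega_c\bar\Delta_c\ge\sum_c\omega_c\beta_c(p/\omega_c)-p\sum_c\rho_c\ge\sum_c\omega_cD_c .
$$

Now suppose that $\sum_c\lambda_c\mathbb E[S_c]\le1$. The search with infinite budgets shows that $\Psi_c(1/\lambda_c)\le\lambda_c\mathbb E[S_c]$, so Theorem 2 again applies. Letting $\theta\to0$ in (13) gives $\bar\Delta_c\ge1/\lambda_c$. ∎

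## IV. The Bufferless System

**Proof of Theorem 3:** *Lower bound.* Since $m(\tau)\ge\chi F(\tau)$ for all $\tau$, the search that uses (4) has $\mathbb E[B]\ge\chi\int Hk=\chi$. By (7), $\beta\ge\beta/2+\theta\chi/\beta$, and hence $\beta\ge\sqrt{2\theta\chi}$. Taking $\theta=2D^2/\chi$ in (1) gives $\Psi(D)\ge\chi/(2D)$. The first claim now follows from Theorem 1.

*Choice of parameters.* Define $\zeta>0$ by $(1+\zeta)^2=1+\epsilon$. Below, $O(1)$ denotes a quantity bounded in terms of $\epsilon$ and the set of types. For each type, fix a finite threshold such that

$$
x_c:=m_c(\tau_c)/F_c(\tau_c)\le(1+\zeta)\chi_c .
$$

Measure time by the cumulative idle time of the server. On this clock, the service attempts of the sources form independent regenerative marked point processes. We take them to be stationary. Inserting the durations of the attempts gives the steady state in real time.

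A cycle of source $c$ has idle-clock duration $T_c$, which is $h_c$ plus an exponential variable of rate $\lambda_cF_c(\tau_c)$. Its work $B_c$ has mean $x_c$. Both $T_c$ and $B_c$ have variance $O(1)$. Choose $h_c\ge0$ so that

$$
\mathbb E[T_c]=\max\Big\{2\zeta(1+\zeta)D_c,\ \frac1{\lambda_cF_c(\tau_c)}\Big\}.
$$

The work rates $\hat r_c=x_c/\mathbb E[T_c]$ then satisfy $\sum_c\hat r_c\le1/\zeta$.

*Work of a competing source.* Let $X_j(t)$ be the work of source $j$ in an idle-clock window of length $t$. Its mean is $\hat r_jt$.

From any instant, the mean time to the next delivery of $j$ is at most $\mathbb E[T_j]$. By Wald's identity, an interval of length $u$ that follows an attempt therefore meets at most $2+u/\mathbb E[T_j]$ cycles in conditional expectation. The remaining work of each such cycle has mean $x_j$. The interval thus contains mean work at most $2x_j+\hat r_ju$.

Expand $X_j(t)^2$ over pairs of attempts. Each attempt lasts at most $\tau_j$, so

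$$
\mathbb E[X_j(t)^2]\le\hat r_jt\,\tau_j+2\hat r_j\int_0^t(2x_j+\hat r_ju)\,du .
$$

Consequently,

$$
\operatorname{Var}X_j(t)\le\hat r_j(\tau_j+4x_j)\,t. \tag{18}
$$

*Average AoI.* Seen from a typical delivery of $c$, the other sources remain stationary and independent on the idle clock. The real time to the next delivery of $c$ is

$$
Z=T_c+B_c+\sum_{j\ne c}X_j(T_c).
$$

Its mean satisfies

$$
\mathbb E[T_c]\le\mathbb E[Z]\le(1+1/\zeta)\,\mathbb E[T_c]\le2(1+\epsilon)D_c+O(1).
$$

Conditioning on $(T_c,B_c)$ and using (18) gives $\operatorname{Var}Z\le O(1)+O(1)\,\mathbb E[T_c]$. Since $\mathbb E[T_c]\ge1/\lambda_c$, the ratio $\operatorname{Var}Z/\mathbb E[Z]$ is $O(1)$.

The AoI $U$ just after a delivery is at most $\tau_c$. The standard area formula [1] expresses the stationary mean AoI as $\mathbb E[UZ+Z^2/2]/\mathbb E[Z]$. Therefore

$$
\bar\Delta_c\le\tau_c+\frac{\mathbb E[Z]}2+\frac{\operatorname{Var}Z}{2\,\mathbb E[Z]}\le(1+\epsilon)D_c+O(1).\qquad∎
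$$

**Remark 2.** Consider $C$ identical sources with fixed $(\lambda,F)$ and $\chi>0$. By Theorem 3 and convexity of $1/D$, the optimal AoI averaged over the sources is $(1+o(1))\,C\chi/2$, with or without buffers.

In the notation of [4], Lemma 3 of that paper simplifies to

$$
\mathbb E[\eta_{0,c}^2]=2\bar\eta_{0,c}^2+\sum_{j\ne c}\frac{\lambda_j}{\lambda_c}\,\mathbb E[\gamma_{j,C+1}^2].
$$

Theorem 2 of that paper then gives $\bar\Delta_c\ge\bar\eta_{0,c}$. Every service episode has mean at least $\chi$, so $\bar\eta_{0,c}\ge(C-1)\chi$. Thus every policy in the class of [4] is asymptotically worse than the optimum by a factor of at least two, however its preemption functions are tuned.

## V. The Role of the Hazard Rate

The Gittins index at elapsed service time $x$ is [13]

$$
G(x)=\sup_{x'>x}\frac{F(x')-F(x)}{m(x')-m(x)},
$$

with $0/0=0$. By the definition of the smallest maximizer in (2), $G(x)>1/v$ for $x<b(v)$, and $G(b(v))\le1/v$ when $b(v)$ is finite. Rule (4) therefore drops an update when

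$$
G(x)\le\frac{\theta}{V(a)}
$$

first holds. The elapsed service time enters only through $G$, and the age counter enters only through $V$. This has three consequences.

- *Decreasing and unimodal hazard rates.* Suppose that $F$ has a continuous hazard rate $q$. The derivative of the objective in (2) is $(1-F(\tau))(vq(\tau)-1)$. A positive budget with $F(\tau)<1$ therefore solves $q(\tau)=\theta/V(a)$, and it cannot lie in an open interval on which $q$ is strictly increasing. A source with a larger age counter follows the falling part of the hazard rate further before giving up.

- *Increasing hazard rates.* More generally, suppose that $F$ is new better than used in expectation (NBUE). This means that $\mathbb E[S]<\infty$ and $m(\tau)\ge\mathbb E[S]F(\tau)$ for all $\tau$. Then $\gamma(v)=(v-\mathbb E[S])^+$, so each update is either rejected or completed. The duration $T$ is a constant plus an exponential variable of rate $\lambda$. Hence $d=\beta/2+1/(2\lambda^2\beta)$ and $r=\mathbb E[S]/\beta$. Lemma 2 gives

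$$
\Psi(D)=\frac{\mathbb E[S]}{D+\sqrt{D^2-\lambda^{-2}}},\qquad D>1/\lambda .
$$

- *When preemption matters.* Consider the identical sources of Remark 2, with $\mathbb E[S]<\infty$. Non-preemptive policies satisfy $\sum_c\mathbb E[S]/(2\bar\Delta_c)\le1$ [6, Lemma 2]. They therefore lose an asymptotic factor of at least $\mathbb E[S]/\chi$. This factor exceeds one exactly when $F$ is not NBUE. That case includes every lognormal distribution, because its mean residual life is unbounded.

## VI. Conclusions

For Poisson sources with arbitrary service-time distributions, the inequality $\sum_c\Psi_c(\bar\Delta_c)\le1$ bounds the ages of every causal policy. It describes the achievable region with vanishing relative error as the largest server share tends to zero. In that regime, each source needs only its own age counter and the elapsed service time of one update. For a fixed finite set of types with $\chi>0$, a bufferless server with constant thresholds is optimal to first order.

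We have not determined the exact region when a few sources use most of the server, the best possible error term in Theorem 2, or the bufferless optimum when the arrival rates decrease as the number of sources grows.

## Appendix A: Proof of Lemma 1

Every search has $\mathbb E[T]\ge1/\lambda$. A constant finite budget $\tau$ with $F(\tau)>0$ gives finite moments. Hence $\beta$ is finite and concave on $(0,\infty)$, and therefore continuous. Define

$$
\Lambda(z,\theta)=\inf\mathbb E\big[zT+T^2/2+\theta B\big],\qquad V(a)=\Lambda(a-\beta,\theta).
$$

The integrand is at least $-z^2/2$, and its expectation is finite exactly when $\mathbb E[T^2]+\mathbb E[B]<\infty$. The infimum may thus be taken over all searches.

The function $\Lambda$ is a finite infimum of affine functions on $\mathbb R\times(0,\infty)$. It is therefore concave and continuous. In particular, $V$ is concave, its slopes are at least $1/\lambda$, and $V(a)$ is continuous in $\theta$.

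By (1), $V(0)\ge0$. Along a minimizing sequence in (1), $\mathbb E[T]$ stays bounded, because the ratio in (1) is at least $\mathbb E[T]/2$. Hence $V(0)=0$.

Now condition on a first arrival at time $z$. A budget $\tau$ costs $\theta m(\tau)$. With probability $1-F(\tau)$, it leaves a new search problem of value $V(a+z)$. Minimizing over $\tau$, with $\Gamma(v)=\theta\gamma(v/\theta)$, gives

$$
V(a)=\int_0^\infty e^{-\lambda z}\Big[a+z-\beta+\lambda V(a+z)-\lambda\Gamma\big(V(a+z)\big)\Big]dz. \tag{19}
$$

The inequality "$\ge$" in (19) holds because every continuation costs at least $V(a+z)$. For "$\le$", use the budget $b(V(a+z)/\theta)$ and a nearly optimal continuation. This continuation can be chosen measurably. Indeed, the cost of a fixed search is affine in its starting age and $V$ is continuous, so countably many searches suffice for any prescribed accuracy.

Substituting $u=a+z$ in (19) and differentiating yields (3). Thus $V'(0)=\beta$, and concavity gives $V'\le\beta$.

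For uniqueness, suppose that another constant admits a nonnegative solution of at most linear growth. Label the two pairs $(\beta_1,V_1)$ and $(\beta_2,V_2)$ so that $\beta_1<\beta_2$. By (3), $V_2>V_1$ on $(0,\infty)$. One of the two solutions is $V$, so $V_2\to\infty$. Convexity of $\Gamma$ and $\Gamma(0)=0$ give

$$
(V_2-V_1)'\ge\lambda\,\frac{\Gamma(V_2)}{V_2}\,(V_2-V_1).
$$

Since $\Gamma(v)/v\to1$, the difference grows exponentially, which is a contradiction. ∎

## Appendix B: Proof of Lemma 4

Fix the paths $\xi_j$. Their jump points divide $\mathbb R^M$ into a locally finite grid of boxes. Regard $\Phi$ and $v=(v_1,\dots,v_M)$ as functions of the position $u$. They are constant on each box. All speeds lie between two positive constants, so the motion defines an invertible flow $\varphi_t$ on $\mathbb R^M$.

The starting points whose trajectories meet a face of codimension two lie in a countable union of hyperplanes. Almost every trajectory therefore crosses faces one at a time.

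Inside a box, the flow is a translation. Suppose that a trajectory crosses a face normal to the unit vector $\mathbf e_j$, and that $(v,\Phi)$ changes to $(v',\Phi')$. The crossing multiplies the derivative of the flow by the matrix

$$
\mathrm{Id}+\frac{(v'-v)\,\mathbf e_j^{\mathsf T}}{v_j}.
$$

Its determinant is $v_j'/v_j$, which equals $\Phi/\Phi'$ by assumption. Hence $\varphi_t$ preserves the measure $\Phi(u)\,du$.

Let $f$ be a bounded measurable functional of the marked paths, and let $\xi^u$ denote the paths shifted by $u$. Under $P$, the law of $\xi^u$ does not depend on $u$. For the cube $\mathcal B=[0,L]^M$, we obtain

$$
\mathbb E_P\big[\Phi(0)f(\xi^{\varphi_t(0)})\big]
=\frac1{L^M}\,\mathbb E_P\!\int_{\mathcal B}\Phi(u)f(\xi^{\varphi_t(u)})\,du
=\frac1{L^M}\,\mathbb E_P\!\int_{\varphi_t(\mathcal B)}\Phi(u)f(\xi^{u})\,du .
$$

Both $\varphi_t$ and its inverse move points by at most a deterministic constant times $|t|$. The symmetric difference of $\varphi_t(\mathcal B)$ and $\mathcal B$ therefore has volume $O(L^{M-1})$. As $L\to\infty$, the last expression tends to $\mathbb E_P[\Phi(0)f(\xi)]$. This is the claimed invariance. ∎
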